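# Lower Bounds for Inclusion Isotone Methods for Linear Complementarity Problems with Interval Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solutions of a linear complementarity problem with interval data can be enclosed by the total step method and its variants. We prove worst-case limits on how much faster any *interval method* can be. By this we mean a branch-free program of inclusion isotone operations, which may be adapted to the matrix at no cost.

First, for every contraction constant $\rho<1$ and every $\varepsilon<\rho^5$ there are M-matrices of very large dimension, with $m$ nonzero off-diagonal entries, on which reducing the error by the factor $\varepsilon$ in the sum norm requires reading more than $\frac m2(\log\varepsilon/\log\rho-5)$ interval endpoints. The symmetric single step method attains this bound up to a factor that tends to two as $\varepsilon\to0$ and the number of entries per row grows.

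Second, let the lower bound on the unknown vector, the obstacle, also be an interval vector. There is a constant $c$ such that, for large $\ell$ and $n\ge(\log\ell)^c$, obtaining $\ell$ correct binary digits requires $n\ell/(\log\ell)^c$ binary operations on a suitable sparse $n\times n$ M-matrix. The total step method needs $O(n\ell)$. The exact interval hull can require $2^{n^{1/c}}$ binary operations, although pivoting finds it in $O(n^3)$ real operations.

*AMS Subject Classifications:* 90C33, 65G30, 68Q17.

*Keywords:* Linear complementarity problem, obstacle problem, symmetric single step method, interval computation, monotone circuit.

## 1. Introduction

Given a real $n\times n$ matrix $A$ and a vector $b$, the linear complementarity problem (LCP) asks for a vector $x$ with
$$\min\{x,\,b+Ax\}=o. \tag{1}$$
Free boundary problems and optimal stopping lead to the form
$$\min\{x-g,\,b+Ax\}=o \tag{2}$$
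with an obstacle $g$; see [8]. For interval data one wants to enclose all solutions. The smallest enclosing interval vector is called the hull.

Alefeld and Schäfer [2] introduced for (1) the total step method $(T)$, the single step method $(S)$ and the symmetric single step method $(SS)$. For M-matrices these converge to the hull, while overrelaxation can enlarge the limit. Further enclosures are given in [3]. With intersections, $(SS)$ is the best of the three methods in the sense of inclusion. In their final remark the authors of [2] ask how the speed depends on the data, with the aim of constructing faster methods.

We compare these iterations with *all* branch-free programs of inclusion isotone operations and obtain two results.

- For problem (1), in large dimension and in the sum norm, the factor $1/\log(1/\rho)$ in the cost cannot be removed. In the worst case no such program is asymptotically more than twice as fast as $(SS)$ (Theorem 3.1 and Corollary 3.1).
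- For problem (2) with an interval obstacle, there are matrices on which convergence stays linear until exponentially many operations have been spent (Theorem 4.1). In particular, no interval method with polynomially many binary operations computes the hull for these matrices.

We know of no earlier bounds of this kind for interval methods. The closest results come from complexity theory. Eppstein [11] and Hu and Kozma [16] bound the length of fixed relaxation sequences for shortest paths, where only one kind of operation is allowed. Exponential bounds for monotone real circuits go back to Pudlák's work on cliques [21]. Hertrich and Stargalla [15] prove such bounds for optimizing over spanning trees by maxima, sums and scalar multiples.

Our proofs borrow several ideas. Tracing a pair of inputs through a circuit is due to Karchmer and Wigderson [17]. The test vectors of Section 3 follow the lower bounds for Boolean sums that begin with Nechiporuk [19]; see [5] for a recent path tracing argument. Section 4 uses the pointers and error sets of lifting theorems [9], [13], [14], [18], and a pursuit strategy of Seymour and Thomas [22]. The additional difficulty there is that an error must be followed through exponentially many orders of magnitude. We overcome it with a maximal inequality.

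Section 2 fixes the model and collects tools. Sections 3 and 4 prove the two results, and Section 5 gives examples.

## 2. Preliminaries and notation

We write $[a]=[\underline a,\overline a]$, and $q$ for the componentwise distance of interval vectors [1]. The vectors $o$ and $e$ have all components zero and one, respectively, and $e_u$ is a unit vector. Logarithms are to base two. The *density* of a subset of a finite set is its uniform probability.

### 2.1. Interval methods

**Definition 2.1.** *An interval method is a finite list of instructions, without branching. Each instruction applies an inclusion isotone operation to input intervals or to earlier results. The list and its constants may depend in any way on the point matrix $A$ and on the desired accuracy.*

The four arithmetic operations, maxima, intersections, outward rounding and exact ranges of real functions are all admissible. The definition therefore covers any fixed number of steps of the methods in [2], with arbitrary orderings and relaxation parameters. It also covers precomputed preconditioners and coarse grid corrections. It does not cover algorithms that pivot according to the data or calculate with extracted endpoints in a non-isotone way.

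Describe $[a]$ by the two numbers $\underline a$ and $-\overline a$. The interval shrinks exactly when neither number decreases. An interval method thus becomes a *monotone circuit*: a list of nodes, each of which is an input or a *gate*, that is, a nondecreasing function of some earlier nodes. We allow the values $\pm\infty$ and extend partially defined gates by taking suprema.

A *wire* leads from an argument of a gate to that gate. The *work* of a method is the number of wires, that is, the number of times an endpoint is read. A linear combination of $k$ intervals with constant real coefficients has work $2k$. An operation is *binary* if it has at most two interval arguments. It gives two gates with at most four arguments each.

A node $F$ *separates* the pair of input vectors $(\alpha,\beta)$ if $F(\alpha)>F(\beta)$. No node does so if $\alpha\le\beta$. If a gate separates a pair, then so does one of its arguments.

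### 2.2. The iterative methods

Throughout, $A=I-P$, where $P\ge O$ has zero diagonal and $\|P\|_\infty<1$. Thus $A$ is an M-matrix, and (2) reads $x=\max\{g,Px-b\}$. The unique solution $x(g,b)$ is nondecreasing in $g$ and $-b$. Hence the hull is
$$[x^*]=[x(\underline g,\overline b),\,x(\overline g,\underline b)].$$
The total step method $[x^{k+1}]=\max\{[g],P[x^k]-[b]\}$ satisfies
$$q([x^k],[x^*])\le P^kq([x^0],[x^*]). \tag{3}$$

**Lemma 2.1.** *Let $g=o$ and $\|P\|_1\le\rho<1$, and let $P$ have $m$ nonzero entries. Then $k\ge1$ steps of $(SS)$ have work at most $2(k+1)m+O(kn)$, and they multiply $\|q(\cdot,[x^*])\|_1$ by at most $\rho^{2k}/(1-\rho)$.*

*Proof.* Split $P=L+U$ into its triangular parts. Each half step can reuse the sums of the preceding one ([2], Remark 4.1), which gives the work bound. By the proof of Theorem 3.4 in [2], estimate (3) holds for $(SS)$ with $P$ replaced by $(I-U)^{-1}L(I-L)^{-1}U$. The $k$th power of this matrix is a sum of distinct words in $L$ and $U$, each of length at least $2k$. It is therefore at most $\sum_{j\ge2k}P^j$. □

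### 2.3. Two families of graphs

**Lemma 2.2.** *a) For given $d\ge2$ and $R$, and all large $n$, there is a directed graph on $n$ vertices with the following properties. All in-degrees and out-degrees equal $d$. There is no cycle of length at most $4R$, even if orientations are ignored. For all vertex sets $X,Y$, the number of arcs from $X$ to $Y$ differs from $d|X||Y|/n$ by at most $n\sqrt d$.*

*b) There is $\gamma\in(0,1)$ such that, for all large even $N$, some connected 3-regular graph $H$ on $N$ vertices has the following property. For every set $Z$ of at most $\gamma N$ vertices, $H-Z$ has a component $C(Z)$ with more than $N/2$ vertices.*

*Proof.* a) Take $d$ independent random permutations and join each vertex to its $d$ images. The numbers of cycles of bounded lengths converge to independent Poisson variables [10]. So the cycle condition holds with probability bounded away from zero. By Hoeffding's bound for sampling without replacement, the last condition fails with probability at most $4^n\cdot2\exp(-2n)$, which tends to zero.

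b) By [6] there are 3-regular graphs in which at least $\gamma_0|X|$ edges leave every set $X$ with $|X|\le N/2$, for a constant $\gamma_0>0$. If all components of $H-Z$ are this small, then $3|Z|\ge\gamma_0(N-|Z|)$. Choose $\gamma<\gamma_0/(3+\gamma_0)$. □

### 2.4. Small covers

We use Bell's form ([4], Theorem 3) of the theorem of Park and Pham [20].

**Theorem 2.1.** *Let $\mathcal H$ be a family of subsets of a finite set, each with at most $N$ elements, where $N\ge2$. Let $0<\mu<1$ and $\kappa=48\log(N/\mu)$. Select each element independently with probability $p$. Suppose the selection contains a member of $\mathcal H$ with probability at most $1-\mu$. Then there is a family $\mathcal U$ such that each member of $\mathcal H$ contains a member of $\mathcal U$, and $\sum_{U\in\mathcal U}(p/\kappa)^{|U|}\le\frac12$.*

We regard a partial map from $\Omega$ to $\Theta$ as a subset of $\Omega\times\Theta$.

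**Lemma 2.3.** *Let $B\subseteq\Theta^\Omega$ have density at least $\mu$. Let $\mathcal H$ consist of partial maps, each defined at no more than $N$ places and having no extension in $B$. Then there is a family $\mathcal U$ of nonempty restrictions of members of $\mathcal H$ such that each member of $\mathcal H$ contains one of them, and*
$$\sum_{U\in\mathcal U}(\kappa|\Theta|)^{-|U|}\le\tfrac12. \tag{4}$$

*Proof.* A uniformly random map contains a member of $\mathcal H$ with probability at most $1-\mu$. One place at a time, replace its value by a set containing each element of $\Theta$ independently with probability $p=1/|\Theta|$.

This does not increase the probability. Indeed, fix the contents of the other places. If they contain no member and exactly $k$ values would complete one, the probability changes from $kp$ to $1-(1-p)^k$. Now apply Theorem 2.1 and discard the sets contained in no member of $\mathcal H$. □

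## 3. The symmetric single step method is nearly optimal

**Theorem 3.1.** *Let $0<\rho<1$ and $C>0$. For all sufficiently large $d$, and then all sufficiently large $n$, there is a doubly stochastic $n\times n$ matrix $Q$ with zero diagonal and $m=dn$ nonzero entries such that the following holds for $A=I-\rho Q$.*

*Put $[start]=[o,2e]$. Suppose an interval method with work at most $2Cm$ returns an enclosure $[x]$ of the solutions of (1) for every $[b]\subseteq-(1-\rho)[start]$. Then for one such $[b]$*
$$\|q([x],[x^*])\|_1>\rho^{4C+5}\,\|q([start],[x^*])\|_1 .$$

**Corollary 3.1.** *Let $k=\log\varepsilon/\log\rho>5$ and $C=(k-5)/4$. On these matrices, every enclosing interval method that guarantees the reduction factor $\varepsilon$ has work greater than $\frac12(k-5)m$. The method $(SS)$ achieves this factor with work at most*
$$\Big(k+\frac{\log(1-\rho)}{\log\rho}+4\Big)\big(1+O(1/d)\big)\,m .$$

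The corollary follows from the theorem and Lemma 2.1. The quotient of its two bounds tends to two as $\varepsilon\to0$ and $d\to\infty$.

For the proof, fix $\ell\ge1$ with $\rho^{\ell+1}<\rho^{4C+4}-\rho^{4C+5}$. Let $R\ge\ell$ be the least integer with $\rho^R\le d^{-\ell-1}$, so that $R=O(\log d)$. Take a graph from Lemma 2.2 a), and put $Q_{vu}=1/d$ for each arc $u\to v$. Let $u_0,u_1,\dots$ be a random walk along the arcs with uniform starting vertex. In this section $o(1)$ refers to $d\to\infty$ with $\rho,C,\ell$ fixed.

### 3.1. Lists of arcs

**Lemma 3.1.** *Consider a list of at most $Cm+n$ arcs, with repetitions allowed. Let $D\le\ell$ be maximal such that the first $D$ arcs of the walk form a subsequence of the list. Then $\mathbb E(D+1)\le4C+4+o(1)$.*

*Proof.* Give the $j$th entry the time $j/m$. Let $t_i$ be the earliest time by which the first $i$ arcs of the walk have occurred in order. Put $t_0=0$, and $t_i=\infty$ if there is no such time. Let $t_i'$ be $t_i$ rounded down to a multiple of $d^{-1/4}$. It takes $O(d^{1/4})$ values.

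Given $u_i$, the variables $t_i'$ and $u_{i+1}$ are independent. The function $u\mapsto\mathbb P(t_i'=t\mid u_i=u)$ is a convex combination of indicator functions. Hence Lemma 2.2 a) gives, for all $t$ and $Y$,
$$\big|\mathbb P(t_i'=t,\ u_{i+1}\in Y)-\mathbb P(t_i'=t)\,|Y|/n\big|\le d^{-1/2}.$$
Up to an error $O(d^{-1/4})$ in total variation, the arc $(u_{i+1},u_{i+2})$ is therefore uniform and independent of $t_i'$.

If $t_i<\infty$ and $t_{i+2}-t_i\le s$, this arc is among the at most $(s+d^{-1/4})m+1$ entries following time $t_i'$. Uniformly for $0\le s\le1$ we obtain
$$\mathbb P(t_i<\infty,\ t_{i+2}-t_i>s)\ge(1-s)\,\mathbb P(t_i<\infty)-o(1).$$
Integrate over $s$ and sum over the even $i\le\ell$. This gives
$$\mathbb E\sum_{i\le D,\ i\text{ even}}\min\{1,t_{i+2}-t_i\}\ \ge\ \tfrac12\,\mathbb E\big(\lfloor D/2\rfloor+1\big)-o(1).$$
The sum on the left is at most $C+1/d+1$, and $\lfloor D/2\rfloor+1\ge(D+1)/2$. □

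### 3.2. From an interval method to a list of arcs

*Proof of Theorem 3.1.* Put $G=(1-\rho)\sum_{t\ge0}\rho^tQ^t$. For $y,y'\in[0,1]^n$ and $[b]=-(1-\rho)[y,2e-y']$, the hull is $[Gy,2e-Gy']$. The method is a monotone circuit in $(y,y')$. Its outputs $\underline x$ and $2e-\overline x$ are lower bounds for $Gy$ and $Gy'$.

We may therefore work on two disjoint copies of the graph. We write $y$ for the whole input and $F_v(y)\le(Gy)_v$ for the outputs. For $y=e_u$, the distance of $[start]$ from the hull has sum norm one. So it suffices to find $u$ with
$$E(u):=\sum_v\big(G_{vu}-F_v(e_u)\big)>\rho^{4C+5}. \tag{5}$$
All terms of this sum are nonnegative.

If a directed path of length at most $R$ leads from $u$ to $v$, it is unique, and we call it $\pi(u,v)$. Let $\beta^v$ be zero at all $u$ for which $\pi(u,v)$ exists, and one elsewhere. We say that a node separates $(u,v)$ if it separates $(e_u,\beta^v)$. This is possible only if $\pi(u,v)$ exists. If $F_v$ does not separate $(u,v)$, then
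$$F_v(e_u)\le(G\beta^v)_v\le\rho^{R+1}. \tag{6}$$

*Step 1: A path for each gate.* Let the gate $F$ separate some pair. Choose $u^*$ maximizing $F(e_u)$ and $v^*$ minimizing $F(\beta^v)$, and put $\Pi_F=\pi(u^*,v^*)$. We claim that $\Pi_F$ meets $\pi(u,v)$ whenever $F$ separates $(u,v)$.

In that case $F$ also separates $(u^*,v)$ and $(u,v^*)$. The four paths together have at most $4R$ arcs, so their union is a tree. If $\pi(u,v)$ and $\Pi_F$ were disjoint, some arc of the tree would lie between them. The paths $\pi(u,v^*)$ and $\pi(u^*,v)$ would traverse it in opposite directions, which is impossible.

To the input $y_u$ assign the one-vertex path $u$. Behind each output $F_v$ add a wire to a terminal node, and assign to that node the one-vertex path $v$. Gates that separate no pair are ignored.

*Step 2: An arc for each wire.* Let a wire lead from a node with path $\Pi'$ to a node with path $\Pi$. At most one arc leads from $\Pi'$ to $\Pi\setminus\Pi'$. Indeed, if the paths are disjoint, two such arcs would close a short cycle. If they meet, their union is an induced tree, and the only possibility is the arc of $\Pi$ following their last common vertex.

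List these arcs in the order in which the targets of the wires are computed. There are at most $2Cm+2n$ entries. One copy of the graph therefore receives at most $Cm+n$ of them. We run the walk in this copy and define $D$ by its list.

*Step 3: Separated pairs follow the list.* Call a directed path with between $2$ and $R$ arcs a *shortcut* if, for some wire, it starts on $\Pi'$ and ends on $\Pi$. There are at most $(2Cm+2n)(R+1)^2$ shortcuts. Each occurs at a given place of the walk with probability at most $1/(nd^2)$. Thus $u_0,\dots,u_\ell$ contains a shortcut with probability $O(R^2/d)=o(1)$.

Suppose it contains none, and let $F_{u_t}$ separate $(u_0,u_t)$ for some $t\le\ell$. Going backwards, we find a chain of separating nodes from the input $y_{u_0}$ to this output. Append the terminal node. For each node of the chain, consider the largest $i\le t$ such that $u_i$ lies on its path. This index exists by Step 1.

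The index begins at $0$ and ends at $t$. It rises by at most one along a wire, because there is no shortcut. The wire along which it first reaches $i$ has the arc $(u_{i-1},u_i)$. Hence $t\le D$.

*Step 4: The error.* At most $2d^\ell$ vertices can be reached from $u$ in at most $\ell$ steps. Averaging over the chosen copy and using (6) and Step 3, we get
$$\frac1n\sum_uE(u)\ge\mathbb E\sum_{t=D+1}^{\ell}(1-\rho)\rho^t-2d^\ell\rho^{R+1}-o(1)=\mathbb E\rho^{D+1}-\rho^{\ell+1}-o(1).$$
By Jensen's inequality and Lemma 3.1, $\mathbb E\rho^{D+1}\ge\rho^{4C+4}-o(1)$. The choice of $\ell$ gives (5) for large $d$. □

**Remark 3.1.** a) Since $b\le o$, the theorem also holds for linear systems with an interval right-hand side.

b) The matrices are nonsymmetric, and their dimension is at least exponential in $C$. The next section treats accuracies that are very high compared with the dimension.

## 4. Interval obstacles exclude fast convergence

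In this section we consider (2) with
$$[g]\subseteq[o,e],\qquad[b]\subseteq[-e,e]. \tag{7}$$
A method has to enclose the hull for all such data. Its *error* is the supremum of $\|q([x],[x^*])\|_\infty$ over (7).

**Theorem 4.1.** *There is a constant $c_0$ with the following property. For every large even $N$ and every $n\ge N^{c_0}$ there is an $n\times n$ M-matrix $A=I-P$, with $\|P\|_\infty=\frac12$ and at most $4n$ nonzero entries in $P$, such that the following holds. If $1\le\theta\le2^NN^{-c_0}$, every interval method consisting of at most $\theta n$ binary operations has error at least $2^{-\theta N^{c_0}}$.*

**Corollary 4.1.** *There is a constant $c$ such that the following statements hold for suitable matrices of this kind.*

*a) For large $\ell$ and $n\ge(\log\ell)^c$, the error $2^{-\ell}$ requires at least $n\ell/(\log\ell)^c$ binary operations. The method $(T)$ attains it with $O(n\ell)$.*

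*b) For large $n$, computing the hull exactly requires at least $2^{n^{1/c}}$ binary operations.*

*Proof.* For a), let $N$ be the least even integer with $N\ge\log\ell$. Take $\theta=(\ell-1)N^{-c_0}$ and $c=c_0+1$. The upper bound is (3) with $[x^0]=[o,2e]$. For b), apply a) with $\ell=2^{n^{1/c}}$. □

By contrast, the two endpoints of the hull solve point problems. Chandrasekaran's pivoting method [7] computes them with $O(n^3)$ real operations.

### 4.1. The matrix and the test data

Let $H$ be the graph of Lemma 2.2 b), with vertex set $V$ of size $N$. Let $r=N^{c_1}$, where the absolute integer constant $c_1$ is chosen below. A *cell* is a pair $(v,a)\in\Omega:=V\times\{1,\dots,r\}$. It carries one unknown $x_{va}$ and $r^3$ unknowns $x_{va\tau}$, where $\tau=(\tau_u)_{u\sim v}$ selects a cell at each neighbour of $v$. Define
$$(Px)_{va}=\frac1{2r^3}\sum_\tau x_{va\tau},\qquad(Px)_{va\tau}=\frac16\sum_{u\sim v}x_{u\tau_u}.$$
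This block has dimension $n_0=Nr(r^3+1)$, row sums $\frac12$ and at most $4n_0$ nonzero entries.

Keep $\overline g=e$ and $\underline b=-e$ fixed. The remaining inputs are $g:=\underline g$ and $f:=-\overline b$. The lower endpoint of the hull solves $x=\max\{g,f+Px\}$. We denote it by $x(\alpha)$ for $\alpha=(g,f)$.

Let $M$ be an even integer and $\Theta=\{0,\dots,M-1\}^{r^3}$. For $h\in\Theta^\Omega$, define $\hat h$ by $\hat h_{va\tau}=h_{va\tau}/M$ and $\hat h_{va}=(P\hat h)_{va}$. The first test data are
$$\beta(h)=(\hat h,A\hat h).$$
They satisfy (7). Their solution is $\hat h$, and the two terms of every maximum are equal there.

A *pointer* $\xi\in\{1,\dots,r\}^V$ selects one cell at each vertex. Let $h_\xi\in\Theta^V$ be the restriction of $h$ to these cells, and put $\tau(v)=(\xi_u)_{u\sim v}$. Call the unknowns $x_{v\xi_v}$ and $x_{v\xi_v\tau(v)}$ *active*.

For $p\in\Theta^V$, let $h^p$ equal $p$ on the selected cells and zero elsewhere. The second test data $\alpha(\xi,p)$ arise from $\beta(h^p)$ by lowering $g$ to $0$ at the active unknowns and lowering $f$ to $-1$ at all others. One term of every maximum is retained, so the solution is unchanged.

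For $y\in\Theta^V$ and $z\in\mathbb Z^V$, let $y\ominus z$ arise by subtracting $z_v$ from the coordinate $\tau(v)$ of $y_v$, modulo $M$. This operation depends on $\xi$.

Suppose that $h_\xi=p\ominus z$ and that no reduction modulo $M$ occurs. Then $\alpha(\xi,p)\le\beta(h)$ in every input, except possibly in the inputs $f_{v\xi_v\tau(v)}$. There the difference $\alpha(\xi,p)-\beta(h)$ is
$$\frac1M\Big(z_v-\frac1{12r^3}\sum_{u\sim v}z_u\Big). \tag{8}$$
In the unknown $x_{v\xi_v\tau(v)}$, the solution for $\alpha(\xi,p)$ exceeds that for $\beta(h)$ by $z_v/M$.

We shall keep (8) positive at only one vertex and move this vertex away whenever the circuit is about to locate it. Every move enlarges $z$. The next lemma lets us avoid exceptional values during arbitrarily many moves.

### 4.2. Avoiding a small set at all scales

An *item* is a pair $(v,a)\in V\times\mathbb Z_M$. Put $s=3N^3$.

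**Lemma 4.1.** *Let $N$ be large, and let $\mathcal B\subseteq\mathbb Z_M^V$ have density at most $N^{-18N}$. Then there are $p\in\{M/2,\dots,M-1\}^V$ and a class of sequences of at most $s$ items, called safe, with the following properties.*

*a) The empty sequence is safe, and subsequences of safe sequences are safe.*

*b) If all items $(v,y_v)$, $v\in V$, occur in a safe sequence, then $y\notin\mathcal B$.*

*c) Let a safe sequence have fewer than $s$ items. Let $v\in V$, let $\lambda\le M/2$ be a positive integer, and let $\zeta$ be uniform in $\{\lambda+1,\dots,2\lambda\}$. Appending $(v,p_v-\zeta)$ gives a safe sequence with probability at least $1-1/(4s)$.*

*Proof.* For $\varphi\ge0$ put
$$\mathcal M_v\varphi(y)=\max_\lambda\frac1\lambda\sum_{\lambda<\zeta\le2\lambda}\varphi(y-\zeta e_v).$$
The maximal ergodic inequality, applied to a cyclic shift, bounds the $L^2$ norm of the supremum of the one-sided averages by $2\|\varphi\|_2$. Hence $\|\mathcal M_v\varphi\|_2\le4\|\varphi\|_2$, where norms refer to the uniform probability.

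Define $\varphi_V=1_{\mathcal B}$, and $\varphi_X=\sum_{v\notin X}\mathcal M_v\varphi_{X\cup\{v\}}$ for $X\subsetneq V$. Then $\|\varphi_\emptyset\|_2\le(4N)^NN^{-9N}$. So there is a $p$ in the stated range with
$$\eta:=\varphi_\emptyset(p)\le2^{N/2}4^NN^{-8N}.$$

Consider a set $J$ of items with distinct vertices, forming a set $X$. Substitute their values into $p$, and let $\varphi(J)$ be the value of $\varphi_X$ at the resulting point. Put $K=4s^2N=36N^7$. Call a sequence safe if, for each of its entries and each $1\le t\le N$, the sum of $\varphi(J)$ over such subsequences $J$ of length $t$ ending with that entry is at most $K^t\eta$.

Property a) is immediate. Property b) follows from $K^N\eta<1$.

For c), the sum of $\varphi(J)$ over the old subsequences of length $t-1$ is at most $sK^{t-1}\eta$. Since $\mathcal M_v\varphi_{X\cup\{v\}}\le\varphi_X$ for $v\notin X$, this also bounds the expected sum belonging to the new entry. By Markov's inequality, one of the $N$ new conditions fails with probability at most $Ns/K=1/(4s)$. □

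### 4.3. The lower bound for one block

**Lemma 4.2.** *Let $c_1$ be a sufficiently large constant, let $N$ be large and even, and let $1\le S\le2^N$. Put*
$$\Lambda=24r^3,\qquad M=2\Lambda^{(S+4)N^2}.$$
*Consider a monotone circuit with $S$ gates, each with at most four arguments, and with an output node for each unknown. Then there are test data $\alpha=\alpha(\xi,p)$, $\beta=\beta(h)$ and an unknown $x_i$ such that $x_i(\alpha)\ge x_i(\beta)+1/M$, but the output for $x_i$ does not separate $(\alpha,\beta)$.*

*Proof.* Assume the contrary. Let $F_1,\dots,F_S$ be the gates in their order. Put
$$\mu=r^{-2N},\qquad\kappa=48\log(N/\mu),\qquad w=\lfloor\gamma N/20\rfloor .$$
For large $N$ we have $\kappa\le N^2$.

*Step 1: Removing the smallest values.* An *assignment* $\sigma$ prescribes values in $\Theta$ on cells belonging to distinct vertices. Let $V(\sigma)$ be the set of these vertices, and let $\langle\sigma\rangle\subseteq\Theta^\Omega$ be the set of extensions of $\sigma$. For $y\in\Theta^V$ and $Z\subseteq V$, let $(\xi,y)_Z$ assign $y_v$ to the cell $(v,\xi_v)$ for each $v\in Z$.

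Put $Y_1=\Theta^\Omega$. Let $B(j,\sigma)$ consist of the $\lceil\mu|\langle\sigma\rangle|\rceil$ elements $h\in Y_j\cap\langle\sigma\rangle$ with the smallest values $F_j(\beta(h))$, ties being broken arbitrarily. If there are fewer elements, take all of them and call the set *short*. Put
$$Y_{j+1}=Y_j\setminus\bigcup_\sigma B(j,\sigma).$$
Assignments have $(r+1)^N$ possible domains. So the complement of $Y_{S+1}$ has density at most
$$2\mu S(r+1)^N\le2(4/r)^N. \tag{9}$$

If $B(j,\sigma)$ is not short, apply Lemma 2.3 to it on the cells left free by $\sigma$. Take for $\mathcal H$ all assignments on vertices outside $V(\sigma)$ that have no extension in $B(j,\sigma)$. Call the resulting family $\mathcal U(j,\sigma)$. For a short set put $\mathcal U(j,\sigma)=\emptyset$. These families do not depend on a pointer.

*Step 2: Long chains are rare.* Given $\xi$, a *chain* for a gate $F_j$ and a pair $y,y'\in\Theta^V$ is a sequence $U_1,\dots,U_k$ with
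$$U_i\in\mathcal U\big(j,(\xi,y)_{Z_{i-1}}\big),\qquad U_i\subseteq(\xi,y')_V .$$
Here $Z_0=\emptyset$, and $Z_i$ consists of $Z_{i-1}$, the vertices of $U_i$ and their neighbours. The *weight* of the chain is $\sum_i|U_i|$. The pair is *deep* if it has a chain of weight greater than $w$ for some gate.

Let $(\xi,y)$ be uniform and $y'=y\ominus\delta$, with $\delta$ fixed. The value $y'_v$ depends only on $y_v$ and on the pointer at the neighbours of $v$. Hence $(\xi,y)_{Z_{i-1}}$ determines whether given $U_1,\dots,U_{i-1}$ form a chain.

Conditionally on this information, a given $U$ on vertices outside $Z_{i-1}$ lies in $(\xi,y')_V$ with probability $(r|\Theta|)^{-|U|}$. By (4) and induction, the sum of $(r/\kappa)^{\text{weight}}$ over the chains of length $k$ for one gate has expectation at most $2^{-k}$. Therefore
$$\mathbb P\big((y,y\ominus\delta)\text{ is deep}\big)\le S(\kappa/r)^w. \tag{10}$$
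The same bound holds for $(y\ominus\delta,y\ominus\delta')$, since $(\xi,y\ominus\delta)$ is uniform.

Let the numbers $\delta_{v,l}$ be independent and uniform in $\{1,\dots,\Lambda^l\}$, and put $\delta_{v,*}=0$. A *type* consists of an index $1\le i\le S+2$ and, for each vertex, two labels from $\{*\}\cup\{iN^2+1,\dots,(i+2)N^2\}$. A type thus selects two random vectors $\delta,\delta'$. Let $\psi(\xi,y)$ be the sum, over all types, of the probability that $(y\ominus\delta,y\ominus\delta')$ is deep.

Call $y$ *bad* for $\xi$ if there is no $h\in Y_{S+1}$ with $h_\xi=y$, or if
$$4^N\psi(\xi,y)>\tfrac1{16}(N^2+1)^{-N}.$$
There are $(S+2)(2N^2+1)^{2N}$ types. By (9), (10) and Markov's inequality, a uniform pair $(\xi,y)$ is bad with probability at most
$$2(4/r)^N+N^{7N}(N^2/r)^w .$$
We fix $c_1$ so large that this is at most $N^{-18N}$ for large $N$.

Choose $\xi$ and the coordinates $y_{v\tau}$, $\tau\ne\tau(v)$, so that the bad points have density at most $N^{-18N}$ in the remaining $N$ coordinates. Lemma 4.1 supplies values for these $N$ coordinates. Altogether we obtain $p\in\Theta^V$, and we fix $\alpha=\alpha(\xi,p)$. From now on a vector $z$ stands for the point $p\ominus z$, and a number $\zeta$ at the vertex $v$ stands for the item $(v,p_{v\tau(v)}-\zeta)$.

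*Step 3: A supply of values.* A number has *level* $l$ if it lies in $(\Lambda^l/2,\Lambda^l]$. *Batch* $i$ contains one integer for each vertex and each level $l$ with $iN^2<l\le(i+1)N^2$. In a random batch these integers are independent and uniform in their ranges. Only batches $0,\dots,S+3$ will occur. All their numbers are at most $M/2$, so no reduction modulo $M$ takes place.

Step 4 will have rounds $i=1,\dots,S+1$. It starts from a vector $z^0$ taken from batch $0$. Let $\mathcal Z^i$ be the set of vectors whose component at each $v$ is either $z_v^{i-1}$ or a number of batch $i$ at $v$. Round $i$ produces a vector $z^i\in\mathcal Z^i$. Define $\mathcal L^i$ in the same way, but allow batch $i+1$ as well. Then $\mathcal Z^i\cup\mathcal Z^{i+1}\subseteq\mathcal L^i$.

We claim that batch $i+1$ can be chosen at the beginning of round $i$ so that
$$\mathcal L^i\text{ contains no bad point and no deep pair}, \tag{11}$$
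whatever vectors the rounds produce.

First let $z^{i-1}$ be a point that is not bad, and let batches $i$ and $i+1$ be random. For a number $\zeta$ of level $l$ in these batches, $\zeta-z^{i-1}_v$ is uniform on one half of $\{1,\dots,\Lambda^l\}$. Each type uses at most $2N$ such numbers. Consequently
$$\mathbb P(\mathcal L^i\text{ contains a deep pair})\le4^N\psi(\xi,p\ominus z^{i-1})\le\tfrac1{16}(N^2+1)^{-N}. \tag{12}$$

We maintain two conditions at the beginning of round $i$.

1. The items of $z^{i-1}$ and batch $i$, in the order of their creation, form a safe sequence.
2. For a random batch $i+1$, the set $\mathcal L^i$ contains a deep pair with probability at most $\frac14$.

Draw batch $i+1$. By Lemma 4.1 c), appending it destroys safety with probability at most $\frac14$. By condition 2, a deep pair appears with probability at most $\frac14$.

By condition 1, none of the $(N^2+1)^N$ possible vectors $z^i$ is bad. Apply (12) with $i+1$ in place of $i$, and Markov's inequality, to each of them. It follows that condition 2 for round $i+1$ fails for some possible $z^i$ with probability at most $\frac14$.

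Thus some batch avoids all three events. Lemma 4.1 a), b) then gives (11) and the next condition 1. To start, choose batch $0$ safe, and choose batch $1$ by the first and third of these estimates. This proves the claim.

*Step 4: Descent through the circuit.* We keep a distinguished vertex, the *top*, such that every other vertex has a neighbour of higher level. Since $\Lambda=24r^3$, the difference (8) is then negative at every vertex other than the top. Initially choose any top $t$, and give $z_v^0$ the level $N-\operatorname{dist}(v,t)$.

After round $i$ we shall have a gate $F_j$ and a set $Z$ with $|Z|\le4w$, such that the top lies in $C(Z)$ and the following holds:

$(*)$ For every $z\in\mathcal Z^{i+1}$ that agrees with $z^i$ on $Z$, there is $h\in Y_j$ with $h_\xi=p\ominus z$ such that $F_j$ separates $(\alpha,\beta(h))$.

For $i=0$, take $Z=\emptyset$ and an extra gate $F_{S+1}$ that copies the output for $x_{t\xi_t\tau(t)}$. Then $(*)$ follows from our assumption, because $z_t\ge1$ and no point of $\mathcal Z^1$ is bad.

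We now describe round $i$, given $F_j$ and $Z$ from the preceding round. During the round a growing set $W$ of vertices is *frozen*, which means that their values are not changed. Initially $W=Z$.

Before freezing a further set $X$, move the top along a simple path inside $C(W)$ into $C(W\cup X)$. This is possible if $|W\cup X|\le\gamma N$, since then $C(W\cup X)\subseteq C(W)$. Each successive new top receives its number of the next unused level of batch $i$. This preserves the defining property of the top.

Treat the arguments of $F_j$ one after another.

- For an input $f_{v\xi_v\tau(v)}$, freeze $v$. For any other input do nothing.
- For a gate $F_k$, begin with $Z^{(k)}=\emptyset$, and let $y$ always denote the current point. Look for $U\in\mathcal U(k,(\xi,y)_{Z^{(k)}})$ that is contained in $(\xi,y')_V$ for some point $y'$ of $\mathcal L^i$. If there is one, freeze its vertices and their neighbours, add them to $Z^{(k)}$, and repeat.

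The assignments $U$ found for one gate have disjoint vertex sets, and $\mathcal L^i$ is a product set. So a single $y'$ contains them all. Since frozen values do not change, they form a chain for $(y,y')$. This is already true when the newest $U$ has just been found.

By (11) the weight of this chain is at most $w$, so $|Z^{(k)}|\le4w$. Hence we never freeze more than $20w\le\gamma N$ vertices. There are at most $4w\le N$ moves, and each uses fewer than $N$ levels. Batch $i$ therefore suffices.

Let $z^i$ be the final vector. It agrees with $z^{i-1}$ on $Z$. By $(*)$ there is $h\in Y_j$ with $h_\xi=p\ominus z^i$ such that $F_j$ separates $(\alpha,\beta(h))$. One of the arguments of $F_j$ separates this pair too. By (8) it cannot be an input, because the top is not frozen. So it is a gate $F_k$ with $k<j$.

Put $\sigma=(\xi,h_\xi)_{Z^{(k)}}$. Since $h\in Y_{k+1}\cap\langle\sigma\rangle$, the set $B(k,\sigma)$ is not short, and all its elements $h'$ satisfy
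$$F_k(\beta(h'))\le F_k(\beta(h))<F_k(\alpha).$$
Let a point $y'$ of $\mathcal L^i$ agree with $h_\xi$ on $Z^{(k)}$. The search for $F_k$ has stopped, so $(\xi,y')_V$ contains no member of $\mathcal U(k,\sigma)$. It therefore extends to an element of $B(k,\sigma)\subseteq Y_k$. This proves $(*)$ for $F_k$ and $Z^{(k)}$. The top lies in $C(W)\subseteq C(Z^{(k)})$.

Each round lowers the index of the gate. After $S+1$ rounds we reach a contradiction. □

### 4.4. Many blocks

*Proof of Theorem 4.1.* Put $c_0=4c_1+4$. Let $P$ consist of $J=\lfloor n/n_0\rfloor$ diagonal copies of the block, padded with zeros. We use a direct sum argument of the kind known for Boolean circuits [12].

The method gives at most $2\theta n$ gates. Put $S=\lfloor2\theta n/J\rfloor$. Then $1\le S\le4\theta n_0\le2^N$. With $M$ as in Lemma 4.2 we have, for large $N$,
$$\log M=1+(S+4)N^2\log\Lambda\le\theta N^{c_0}.$$

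Extend the test data $\alpha$ of one block by the smallest values $(g,f)=(0,-1)$ elsewhere. Extend the test data $\beta$ by the largest values $(1,1)$. For a gate, let $a_k$ be its maximum over the tests $\alpha$ of block $k$, and $b_k$ its minimum over the tests $\beta$ of block $k$. Monotonicity gives $a_k\le b_l$ for $k\ne l$. Thus $a_k>b_k$ holds for at most one $k$.

Choose a block $k$ for which this inequality holds at no more than $S$ gates. Replace every other gate, and every input outside the block, by its constant $a_k$. No node then decreases on a test $\alpha$ of this block or increases on a test $\beta$. So every separation of these tests is preserved.

If the error were less than $1/M$, the output for $\underline x_i$ would separate every pair with $x_i(\alpha)\ge x_i(\beta)+1/M$. This contradicts Lemma 4.2. □

## 5. Examples

*Example 5.1.* Let $\rho=0.99$ and $\varepsilon=10^{-16}$, and neglect terms of order $n$ per step. Estimate (3) guarantees this reduction after 3666 steps of $(T)$, with work $7332\,m$. Lemma 2.1 guarantees it after 2062 steps of $(SS)$, with work $4126\,m$. By Theorem 3.1 with $C=915$, there are matrices on which no interval method achieves it with work $1830\,m$.

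*Example 5.2.* Finite interval methods for (2) do exist. For $X\subseteq\{1,\dots,n\}$, let $x^X$ solve $x_i=g_i$ for $i\in X$ and $(b+Ax)_i=0$ for $i\notin X$. This vector is a linear function of $(g,-b)$ with nonnegative coefficients. The solution of (2) is at least $x^X$, with equality when $X$ is its contact set.

Evaluating $\max_Xx^X$ in interval arithmetic therefore gives the hull with $O(2^nn^2)$ binary operations. Corollary 4.1 b) shows that growth exponential in a power of $n$ cannot be avoided in general. Without the obstacle, the single product $-A^{-1}[b]$ suffices.

**Final remark.** Theorem 3.1 does not exclude acceleration on special matrices, such as those from low-dimensional grids, or when $n$ is only polynomial in $1/(1-\rho)$. The proof of Theorem 4.1 needs a variable obstacle, and we do not claim its conclusion for $g=o$. Both questions remain open, as does the exact constant in Corollary 3.1.
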